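\documentclass[11pt]{article}

\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\R{\mathbb{R}}
\def\BB{\mathcal{B}}
\def\XX{\mathcal{X}}
\def\eps{\varepsilon}

\begin{document}

\title{A Short Proof of the Convergence Rates of\\
Confidence Bands for Isotonic Quantile Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
D\"umbgen and L\"uthi (2022) bounded the distance between an isotonic quantile curve and their confidence band when the curve is constant, H\"older-continuous or discontinuous. We derive their theorem, with explicit constants, from Markov's inequality and a union bound. No result on empirical processes is needed, and the three cases are instances of one pair of inequalities.

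\section{Introduction}

Consider independent responses $Y_1,\ldots,Y_n$ observed at fixed points $X_1,\ldots,X_n$ of a real interval $\XX$, the distribution function of $Y_i$ being $F(\cdot\,|\,X_i)$. Fix $\alpha,\gamma\in(0,1)$ and write $Q_\gamma(x)$ for a $\gamma$-quantile of $F(\cdot\,|\,x)$. The function $Q_\gamma$ is assumed to be isotonic throughout. Building on the work of \citet{DJ} on medians, \citet{DL} constructed a $(1-\alpha)$-confidence band $(L,U)$ for $Q_\gamma$. Their main result, Theorem~2, gives rates of convergence for $(U-Q_\gamma)^+$ and $(Q_\gamma-L)^+$.

Their proof, the only one known to us, has three stages. First, the critical values of the band are estimated with the inequality of \citet{H}. Second, the empirical distribution functions of the responses over all intervals are approximated uniformly in their argument. This rests on a bound of Dvoretzky--Kiefer--Wolfowitz type for non-identically distributed observations \citep[Corollary~4.7]{MD}, and the uniformity is needed because the argument plugged in is random. Third, a deterministic envelope of the band is introduced and analyzed separately in each of the three cases. The proof below dispenses with all three stages. For each interval and each side of the band, we count the responses beyond a single nonrandom threshold, and we compare this count with an independent binomial variable, so that the critical value drops out.

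Section~\ref{sec:Bands} recalls the bands and carries out this comparison. The device is familiar from symmetrization \citep{VC}. In the present context it amounts to bounding an expected p-value in the sense of \citet{DS} and \citet{SS}. Turning tail events of order statistics into counts is classical as well, see \citet[Section~2.3]{S}.

Section~\ref{sec:Asymptotics} states and proves the theorem. Exponential inequalities have been combined with a union bound over intervals by \citet{YB} and \citet{DDHPZ} for isotonic means, and by \citet{GC} for quantile total variation denoising; see also \citet{CS} for a different band for isotonic quantiles. Our formulation in terms of windows of arbitrary length is modelled on the L\'evy-type bounds of \citet[Theorem~3.3]{D} in the white noise model.

\section{Definition of the bands}
\label{sec:Bands}

For $B\subset\R$, let $N(B)$ be the number of indices $i$ with $X_i\in B$. Let $\BB^*$ consist of all intervals $[X_i,X_j]$ with $X_i\le X_j$, and fix a nonempty subfamily $\BB\subset\BB^*$. Note that $2\,\#\BB\le n(n+1)$. We write $F_{m,p}$ for the distribution function of $\mathrm{Bin}(m,p)$ and $F_{m,p}^{-1}(\kappa):=\min\{c\colon F_{m,p}(c)\ge\kappa\}$. A number $\kappa\in(0,1]$ determines the critical values
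\[
	c_\ell(m) \ := \ F_{m,\gamma}^{-1}(\kappa),
	\qquad
	c_u(m) \ := \ F_{m,1-\gamma}^{-1}(\kappa).
\]
For $B\in\BB$ with $N(B)=m$, let $L_B$ be the $c_\ell(m)$-th smallest and $U_B$ the $c_u(m)$-th largest of the responses $Y_i$ with $X_i\in B$. Here $L_B:=-\infty$ if $c_\ell(m)=0$, and $U_B:=\infty$ if $c_u(m)=0$. In other words, for $r\in\R$,
\begin{equation}
\label{eq:counts}
\begin{aligned}
	L_B<r \quad&\Longleftrightarrow\quad
		\#\{i\colon X_i\in B,\ Y_i<r\} \ \ge \ c_\ell(m),\\
	U_B>r \quad&\Longleftrightarrow\quad
		\#\{i\colon X_i\in B,\ Y_i>r\} \ \ge \ c_u(m).
\end{aligned}
\end{equation}
With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, the band of \citet{DL} is
\[
	L(x) \ := \ \sup_{B\in\BB\colon\max B\le x} L_B,
	\qquad
	U(x) \ := \ \inf_{B\in\BB\colon\min B\ge x} U_B
	\qquad (x\in\R).
\]
Increasing $\kappa$ can only raise $L$ and lower $U$. The following lemma bounds the probabilities of the events in \eqref{eq:counts}.

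\begin{Lemma}
\label{lem:count}
Let $p\in(0,1)$, $\kappa\in(0,1]$ and $\eps>0$. Let $A_1,\ldots,A_m$ be independent events, each of probability at most $p-\eps$. Then $S:=\sum_{i=1}^m 1_{A_i}$ satisfies
\[
	\Pr\bigl(S\ge F_{m,p}^{-1}(\kappa)\bigr)
	\ \le \ \kappa^{-1}\exp(-m\eps^2/4).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
Let $T:=\sum_{i=1}^m\xi_i$, where the $\xi_i$ are Bernoulli variables with mean $p$, independent of each other and of the events. Then $\Pr(T\le c)\ge\kappa$ for $c:=F_{m,p}^{-1}(\kappa)$. The variables $Z_i:=1_{A_i}-\xi_i$ are independent with $|Z_i|\le1$ and $\Ex Z_i\le-\eps$. Since $\eps\le p<1$ and $e^u\le1+u+u^2$ for $|u|\le1$,
\[
	\kappa\Pr(S\ge c)
	\ \le \ \Pr(T\le c\le S)
	\ \le \ \Ex e^{\eps(S-T)/2}
	\ = \ \prod_{i=1}^m\Ex e^{\eps Z_i/2}
	\ \le \ \Bigl(1-\frac{\eps^2}{2}+\frac{\eps^2}{4}\Bigr)^m,
\]
and the right-hand side is at most $\exp(-m\eps^2/4)$.
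\end{proof}

\paragraph{The choice of $\kappa$.}
All we need to know about $\kappa$ is that
\begin{equation}
\label{eq:kappa}
	\Pr(\kappa<n^{-3}) \ \to \ 0 \quad\text{as } n\to\infty.
\end{equation}
This holds for each proposal of \citet{DL}. Their Bonferroni choices are at least $\alpha/(n(n+1))$, because at most $n(n+1)$ tests of level $\kappa$ are combined. Hence $\kappa\ge n^{-3}$ for $n\ge2/\alpha$. Their Monte Carlo choice estimates the $\alpha$-quantile of a variable $V$ which is the minimum of $2\,\#\BB$ p-values of the form $F_{m,p}(T)$ with $T\sim\mathrm{Bin}(m,p)$. Thus $\Pr(V<n^{-3})\le n(n+1)n^{-3}\le 2/n$. Let $\kappa$ be the $k$-th smallest of $M$ simulated copies of $V$, where $k\ge\alpha M/2$; this includes the usual sample quantiles. Markov's inequality for the number of copies below $n^{-3}$ gives $\Pr(\kappa<n^{-3})\le4/(\alpha n)$, whatever the value of $M$.

\section{Asymptotics}
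\label{sec:Asymptotics}

Now let $n\to\infty$. The observations, and with them $N$, $\BB^*$, $\BB$, $\kappa$, $L$ and $U$, depend on $n$, which we suppress in the notation. Put $\rho_n:=\log(n)/n$ and fix a bounded interval $(a_o,b_o)\subset\XX$. The assumptions are those of \citet{DL}, with positive constants $C_1,C_2,D_1,D_2$.

\medskip
\textbf{(A)} Every $B^*\in\BB^*$ contains some $B\in\BB$ with $N(B)\ge N(B^*)/2$.

\textbf{(B)} Once $n$ is large enough, every interval $I\subset(a_o,b_o)$ of length $|I|\ge C_2\rho_n$ satisfies $N(I)\ge C_1n|I|$.

\textbf{(C)} For $x\in(a_o,b_o)$ and $0<h\le D_2$,
\[
	F(Q_\gamma(x)-h\,|\,x) \ \le \ \gamma-D_1h
	\quad\text{and}\quad
	F(Q_\gamma(x)+h\,|\,x) \ \ge \ \gamma+D_1h.
\]

\begin{Theorem}
\label{thm:main}
Assume (A), (B), (C) and \eqref{eq:kappa}, and set
\[
	K:=5D_1^{-1}\sqrt{2/C_1},\qquad C:=K+1,\qquad C':=\max(C_2,K^2/D_2^2).
\]
With probability tending to one,
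\begin{equation}
\label{eq:window}
	U(s) \ \le \ Q_\gamma(t-)+K\sqrt{\frac{\rho_n}{t-s}}
	\quad\text{and}\quad
	L(t) \ \ge \ Q_\gamma(s+)-K\sqrt{\frac{\rho_n}{t-s}}
\end{equation}
simultaneously for all $s,t\in[a_o,b_o]$ with $t-s\ge C'\rho_n$. In particular, the following bounds hold with probability tending to one.

\smallskip\noindent
(i) If $Q_\gamma$ is constant on $(a_o,b_o)$, then
\begin{align*}
	U(x) \ &\le \ Q_\gamma(x)+C\sqrt{\rho_n/(b_o-x)}
		&&\text{for all } x\in(a_o,b_o-C'\rho_n],\\
	L(x) \ &\ge \ Q_\gamma(x)-C\sqrt{\rho_n/(x-a_o)}
		&&\text{for all } x\in[a_o+C'\rho_n,b_o).
\end{align*}
(ii) If $|Q_\gamma(x)-Q_\gamma(x')|\le\lambda|x-x'|^\beta$ on $(a_o,b_o)$ for some $\lambda>0$ and $\beta\in(0,1]$, then, with $\delta_n:=(\lambda^{-2}\rho_n)^{1/(2\beta+1)}$,
\begin{align*}
	U(x) \ &\le \ Q_\gamma(x)+C\lambda^{1/(2\beta+1)}\rho_n^{\beta/(2\beta+1)}
		&&\text{for all } x\in(a_o,b_o-\delta_n],\\
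	L(x) \ &\ge \ Q_\gamma(x)-C\lambda^{1/(2\beta+1)}\rho_n^{\beta/(2\beta+1)}
		&&\text{for all } x\in[a_o+\delta_n,b_o).
\end{align*}
(iii) If $Q_\gamma$ jumps at $x_o\in(a_o,b_o)$, then
\begin{align*}
	U(x) \ &\le \ Q_\gamma(x_o-)+C\sqrt{\rho_n/(x_o-x)}
		&&\text{for all } x\in(a_o,x_o-C'\rho_n],\\
	L(x) \ &\ge \ Q_\gamma(x_o+)-C\sqrt{\rho_n/(x-x_o)}
		&&\text{for all } x\in[x_o+C'\rho_n,b_o).
\end{align*}
\end{Theorem}

Parts (i)--(iii) are Theorem~2 of \citet{DL}, with the following misprints corrected. The function $Q_\gamma$ is sometimes called $p$ there. The lower bound in (i) is printed with $b_o-x$, whereas their proof has $x-a_o$. In (ii), the exponent $\beta$ in the H\"older condition and the qualification about the probability are omitted, although their proof uses both. The last range in (iii) is printed with $a_o$ in place of $x_o$, which would leave the square root undefined.

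The proof also gives a finite-sample statement. For any $n\ge2$ at which (B) is in force, the bounds \eqref{eq:window} hold simultaneously with probability at least $1-2/n-\Pr(\kappa<n^{-3})$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $n\ge2$ be large enough for (B). By \eqref{eq:kappa} and the monotonicity of the band in $\kappa$, we may take $\kappa=n^{-3}$. For $B\in\BB$ put
\[
	h_B \ := \ 5D_1^{-1}\sqrt{\log(n)/N(B)},
\]
and call $B$ admissible if $B\subset(a_o,b_o)$ and $h_B\le D_2$. If $B$ is admissible and $X_i\in B$, then isotonicity and (C) give
\begin{align*}
	\Pr\bigl(Y_i<Q_\gamma(\min B)-h_B\bigr) \ &\le \ \gamma-D_1h_B,\\
	\Pr\bigl(Y_i>Q_\gamma(\max B)+h_B\bigr) \ &\le \ 1-\gamma-D_1h_B.
\end{align*}
By \eqref{eq:counts} and Lemma~\ref{lem:count} with $m=N(B)$ and $\eps=D_1h_B$, each of the two inequalities
\begin{equation}
\label{eq:block}
	L_B \ \ge \ Q_\gamma(\min B)-h_B,
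	\qquad
	U_B \ \le \ Q_\gamma(\max B)+h_B
\end{equation}
fails with probability at most $n^{3-25/4}\le n^{-3}$. So with probability at least $1-n(n+1)n^{-3}\ge1-2/n$, they hold for all admissible $B$. We work on this event.

Let $s,t\in[a_o,b_o]$ with $t-s\ge C'\rho_n$. By (B), we have $N((s,t))\ge C_1n(t-s)>0$. Applying (A) to the convex hull of the design points in $(s,t)$, we obtain $B\in\BB$ with $B\subset(s,t)$ and $N(B)\ge C_1n(t-s)/2$. Then
\[
	h_B \ \le \ K\sqrt{\rho_n/(t-s)} \ \le \ K/\sqrt{C'} \ \le \ D_2,
\]
so $B$ is admissible. Since $B\subset(s,t)$, we have $U(s)\le U_B$, $L(t)\ge L_B$, and $Q_\gamma(s+)\le Q_\gamma\le Q_\gamma(t-)$ on $B$. Thus \eqref{eq:block} implies \eqref{eq:window}.

Parts (i)--(iii) follow from \eqref{eq:window} with these choices of $(s,t)$:
\[
	\begin{array}{l|ccc}
	& \text{(i)} & \text{(ii)} & \text{(iii)}\\\hline
	\text{for } U(x) & (x,b_o) & (x,x+\delta_n) & (x,x_o)\\
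	\text{for } L(x) & (a_o,x) & (x-\delta_n,x) & (x_o,x)
	\end{array}
\]
For (ii), note that $\delta_n\ge C'\rho_n$ for large $n$, that $Q_\gamma$ differs from $Q_\gamma(x)$ by at most $\lambda\delta_n^\beta$ on either window, and that
\[
	\lambda\delta_n^\beta \ = \ \sqrt{\rho_n/\delta_n}
	\ = \ \lambda^{1/(2\beta+1)}\rho_n^{\beta/(2\beta+1)}.
	\qedhere
\]
\end{proof}

\end{document}
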